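# Global Solution of Well-Specified Variational Bayesian Matrix Factorization is Asymptotically Exact When Every Row and Column is Informative

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian matrix factorization (VBMF) replaces the Bayes posterior with a distribution under which the two factors, or even all their columns, are independent. For a fully-observed matrix, the two constraints are known to share a global solution. This leaves open how far that solution is from the Bayes posterior, and what happens when entries are missing. We answer both questions for data drawn from the model, with known rank and hyperparameters.

Let the rank be $H$, let each row and column have between $d$ and $\kappa d$ observed entries, and let the per-entry signal-to-noise ratios of the components lie between $s_H$ and $s_1$. Put $\delta=(H+1/s_H)\log(e+\kappa ds_1)/d$. When $\delta$ is small, we prove that on every such pattern, under either constraint, the expected Kullback-Leibler divergence from the global solution to the Bayes posterior is $O(\delta)$ per parameter. If $\kappa\delta\to0$, the two posteriors of the fitted entries merge in Wasserstein distance, relative to their spread. Under independent sampling with arbitrary probabilities, bounded $\kappa$, $\delta\to0$, and $d$ much larger than the logarithm of the matrix size, credible intervals for new entries have asymptotically correct average coverage. Conversely, for fixed $H$ and $\kappa$ and large $d$, the divergence per parameter stays away from zero on every pattern if each $ds_h$ is of order one.

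## 1 Introduction

Matrix factorization (MF) explains an observed matrix as a noisy product of two thin matrices. Its Bayesian treatment usually relies on the variational Bayesian (VB) approximation. The standard version makes the two factors independent [2]. A cheaper version, simpleVB, makes all their columns independent [3, 4].

Nakajima, Sugiyama and Babacan [1] proved that the two versions have a common global solution when no entry is missing. Their theorem compares one approximation with another. It does not compare either with the Bayes posterior, and it excludes collaborative filtering, for which these methods were designed. There are reasons to expect an unfavorable comparison. VB intervals are often too narrow [5], and mean-field inference can be misleading in high-dimensional low-rank models [6].

Existing theory does not settle the matter. For matrix completion, Alquier and Ridgway [7] obtained convergence rates for VB with a tempered likelihood. Such rates determine neither the constant in the risk nor the validity of error bars. The mean-field free energy is known to be correct to leading order for certain spin systems, regression models and log-concave measures [8, 9, 10]. These results require weak couplings or log-concavity, and MF with a strong signal has neither. Exact Bayes risks are known for fixed-rank, densely observed models with a weak signal [11, 12]. Valid intervals for matrix completion have been derived for debiased estimators under uniform sampling [13, 14].

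In this paper, we show that VB itself is asymptotically exact, provided that the data follow the model and every row and column is informative. At constant signal-to-noise ratio and with comparable numbers $d$ of observations per row and column, it suffices that $H\log d\ll d$. Under this condition, both VB solutions have the Bayes free energy up to $o(1)$ per parameter (Theorem 1). They also reproduce the Bayes posterior of the fitted entries (Theorem 2). The observation pattern need not be random, expanding or even connected, and $d$ may grow arbitrarily slowly with the matrix size. Corollary 2 extends the conclusion to missing entries under independent sampling, and Theorem 3 shows that a strong signal is necessary.

Our guarantees are averages over the prior and over entries, whereas those of [13, 14] concern a fixed matrix and a fixed entry. We study global and near-global solutions, and do not give an algorithm for finding them when entries are missing.

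## 2 Formulation

In this section, we describe the model and the two approximations.

### 2.1 Probabilistic Matrix Factorization with Missing Entries

Let $Y=BA^\top+\text{noise}$, with $A\in\mathbb R^{M\times H}$, $B\in\mathbb R^{L\times H}$ and independent $\mathcal N(0,\sigma^2)$ noise. As in [1], the rows of $A$ and $B$ are independent centered Gaussians with covariances $\mathrm{diag}(c_{a_h}^2)$ and $\mathrm{diag}(c_{b_h}^2)$. Only the entries in a set $\Omega$ are observed. Put

$$s_h=c_{a_h}^2c_{b_h}^2/\sigma^2,\qquad S=\mathrm{diag}(s_1,\dots,s_H),\qquad \Lambda=S^{1/2},$$

where $s_1\ge\dots\ge s_H>0$. Rescaling $Y$ and the columns of $A$ and $B$ gives the model

$$y_{lm}=u_{lm}+\xi_{lm},\qquad u_{lm}=b_l^\top\Lambda a_m,\qquad (l,m)\in\Omega. \tag{1}$$

Here the rows $a_m,b_l$ and the noise variables $\xi_{lm}$ are independent standard Gaussians. The rescaling preserves divergences and independence constraints, and divides squared errors by $\sigma^2$. We regard $y,u,\xi$ as vectors in $\mathbb R^\Omega$, and denote the joint law of $(A,B,y)$ by $\mathcal P$.

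We view $\Omega$ as a bipartite graph on the rows and columns. A vertex $v$ has degree $d_v$ and parameter $x_v$, which is $b_l$ or $a_m$. We write $w\sim v$ for adjacency. Assume that $d\le d_v\le\kappa d$ for all $v$, and define

$$N=|\Omega|,\qquad K=H(L+M),\qquad \Theta=H+\frac1{s_H},\qquad \delta=\frac{\Theta}{d}\log(e+\kappa ds_1).$$

Thus $K$ is the number of parameters. The letter $C$ denotes universal constants that may change from line to line. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm.

### 2.2 Variational Bayesian Approximation

Let $p$ be the Bayes posterior of $(A,B)$, let $p_0$ be the prior, and let $F^{\rm Bayes}$ be the negative log marginal likelihood. The free energy of a trial distribution $r$ is

$$F(r)=\frac N2\log2\pi+\frac12\big\langle\|y-u\|^2\big\rangle_r+\mathrm{KL}(r\|p_0)=F^{\rm Bayes}+\mathrm{KL}(r\|p), \tag{2}$$

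where $\langle\cdot\rangle_r$ is the expectation under $r$.

The VB solution $r^{\rm VB}$ minimizes (2) subject to $r(A,B)=r(A)r(B)$. It has the form [2]

$$r^{\rm VB}=\prod_v\mathcal N(\widehat x_v,\Sigma_v),\qquad \Sigma_v^{-1}=\langle G_v\rangle_{r^{\rm VB}},\qquad G_v=I+\sum_{w\sim v}\Lambda x_wx_w^\top\Lambda. \tag{3}$$

### 2.3 SimpleVB Approximation

The simpleVB solution $r^{\rm sVB}$ minimizes (2) among distributions under which all columns of $A$ and $B$ are independent. It is a Gaussian with diagonal covariance [3]. The free energy is continuous and coercive on both Gaussian families, so global solutions exist. We fix measurable choices of them.

## 3 Free Energy under the Independence Constraints

Define

$$J=\frac12\sum_v\log\det(I+d_vS),\qquad F_0=\frac N2\log(2\pi e)+J.$$

These quantities depend on the pattern only through its degrees.

**Theorem 1** *Let the data follow the model (1), on any pattern with $\delta\le1/16$. Then*

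$$F_0-C\delta K\le \mathbb E F^{\rm Bayes}\le\mathbb E F(r^{\rm VB})\le\mathbb E F(r^{\rm sVB})\le F_0+C\delta K .$$

*In particular, $\mathbb E\,\mathrm{KL}(r\|p)\le C\delta K$ for both $r=r^{\rm VB}$ and $r=r^{\rm sVB}$.*

The two middle inequalities follow from (2). For the last, we build a trial distribution from the true parameters. For the first, we reveal the rows of $B$ in random order, in the spirit of the pinning argument of [15]. A small revealed fraction already determines $A$ so well that each later row is observed almost as if $A$ were known.

**Lemma 1** *$\mathbb EF(r^{\rm sVB})\le F_0+CK\Theta/d$.*

**(Proof)** Let $x_v,\xi_{vw}$ be the variables that generated the data, and put

$$D_v=(I+d_vS)^{-1},\qquad \mu_v=x_v+D_v\Lambda\sum_{w\sim v}\xi_{vw}x_w,\qquad r^\circ=\prod_v\mathcal N(\mu_v,D_v).$$

This distribution is column-wise independent, so $F(r^{\rm sVB})\le F(r^\circ)$ for every realization. We use

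$$SD_v\preceq I/d_v,\qquad D_v\preceq I,\qquad D_v\preceq I/(d_vs_H).$$

Since $\mathbb E\|\mu_v\|^2=H+d_v\mathrm{tr}(SD_v^2)\le H+\mathrm{tr}D_v$, we have

$$\mathbb E\,\mathrm{KL}(r^\circ\|p_0)\le J+\sum_v\mathrm{tr}D_v\le J+K\Theta/d .$$

Fix an edge $\{v,w\}$ with noise $\xi$. A draw from $r^\circ$ can be written as $x_v'=\widetilde x_v+\alpha$ and $x_w'=\widetilde x_w+\beta$, where

$$\widetilde x_v=x_v+\xi D_v\Lambda x_w,\qquad \widetilde x_w=x_w+\xi D_w\Lambda x_v .$$

The vectors $\alpha$ and $\beta$ are centered, with covariances at most $2D_v$ and $2D_w$. Because the graph is bipartite, $v$ and $w$ have no common neighbor. Hence $\alpha$, $\beta$ and $(x_v,x_w,\xi)$ are independent. The residual is

$$y_{vw}-x_v'^\top\Lambda x_w'=R-\alpha^\top\Lambda\widetilde x_w-\widetilde x_v^\top\Lambda\beta-\alpha^\top\Lambda\beta,$$

where

$$R=\xi\,(1-x_w^\top SD_vx_w-x_v^\top SD_wx_v)-\xi^2x_w^\top\Lambda SD_vD_wx_v .$$

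The four terms are orthogonal in $L^2$. With $t_v=\mathrm{tr}(SD_v)\le H/d_v$, we get

$$\mathbb ER^2=(1-t_v-t_w)^2+2\,\mathrm{tr}\big[(SD_v)^2+(SD_w)^2\big]+3\,\mathrm{tr}(S^3D_v^2D_w^2),$$

$$\mathbb E(\alpha^\top\Lambda\widetilde x_w)^2\le2t_v+2\,\mathrm{tr}(S^2D_vD_w^2),\qquad \mathbb E(\alpha^\top\Lambda\beta)^2\le4\,\mathrm{tr}(SD_vD_w),$$

and the symmetric bound for $\widetilde x_v^\top\Lambda\beta$. The terms linear in $t_v$ and $t_w$ cancel. The mean squared residual is therefore at most $1+CH\Theta(d_v^{-2}+d_w^{-2})$. Summing over the edges gives at most $N+CK\Theta/d$, and (2) completes the proof. □

Let $\mathcal I$ be the mutual information between $(A,B)$ and $y$. Then $\mathbb EF^{\rm Bayes}=\frac N2\log(2\pi e)+\mathcal I$, so the next lemma finishes the proof of Theorem 1.

**Lemma 2** *If $\delta\le1/16$, then $J-C\delta K\le\mathcal I\le J$.*

**(Proof)** Note that $d\ge16\Theta$. Let $W_j=\sum_{i\le j}z_iz_i^\top$ with independent $z_i\sim\mathcal N(0,I_H)$, and put $\varphi(j)=\mathbb E\log\det(I+\Lambda W_j\Lambda)$. We need three facts:

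$$0\le\log\det(I+jS)-\varphi(j)\le 4H^2/j\qquad(j\ge8H), \tag{4}$$

$$0\le\varphi(j+1)-\varphi(j)\le2H/j\qquad(j\ge8H), \tag{5}$$

$$\Pr\{\lambda_{\min}(W_j)<j/4\}\le e^{-j/32}\qquad(j\ge16H). \tag{6}$$

Eq. (6) is the standard Gaussian singular value bound [16]. Eq. (5) holds because the increment is at most $\mathbb E\,\mathrm{tr}W_j^{-1}=H/(j-H-1)$.

For (4), put $X=W_j/j-I$, $E=(jS)^{1/2}(I+jS)^{-1/2}$ and $f(x)=x-\log(1+x)$. The difference in (4) equals $\mathbb E\,\mathrm{tr}f(EXE)$. The function $f$ is convex and nonnegative with $f(0)=0$, and $E$ is a contraction. Jensen's inequality in an eigenbasis of $EXE$ thus gives $\mathrm{tr}f(EXE)\le\mathrm{tr}f(X)$. Bartlett's decomposition and $\mathbb E\log\chi_n^2\ge\log(n-2)$ give

$$\mathbb E\,\mathrm{tr}f(X)=-\mathbb E\log\det(W_j/j)\le H\log\frac{j}{j-H-1}\le\frac{4H^2}{j}.$$

Now $\mathcal I=I(A;y|B)+I(B;y)$, and $I(A;y|B)=\frac12\sum_m\varphi(d_m)$. Since $A$ and $B$ are independent, $I(B;y)\le I(B;y|A)=\frac12\sum_l\varphi(d_l)$. This proves $\mathcal I\le J$. By (4), it remains to show that

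$$I(B;y)\ge\frac12\sum_l\varphi(d_l)-C\delta HL. \tag{7}$$

Order the rows uniformly at random. For a row $l$, let $\mathcal F$ consist of the order, the earlier rows of $B$, and the earlier rows of $y$. The vector $b_l$ is independent of $\mathcal F$, so the chain rule gives $I(B;y)\ge\sum_lI(b_l;y_{l\cdot}|\mathcal F)$.

Given $\mathcal F$, the $a_m$ are independent with laws $\mathcal N(\bar a_m,V_m)$. Here $V_m=(I+\Lambda W^{(m)}\Lambda)^{-1}$, and $W^{(m)}$ is the sum of $b_{l'}b_{l'}^\top$ over earlier rows $l'\sim m$. Given only the order and the earlier rows of $B$, the $\bar a_m$ are independent with laws $\mathcal N(0,I-V_m)$.

Write $y_{lm}=b_l^\top\Lambda\bar a_m+e_m$. Given $\mathcal F$, the $e_m$ are uncorrelated with one another and with $b_l$, and have variances $\nu_m=1+\mathrm{tr}(SV_m)$. The best linear estimator of $b_l$ and the Gaussian maximum-entropy bound give

$$2I(b_l;y_{l\cdot}|\mathcal F)\ge\mathbb E\log\det\Big(I+\sum_{m\sim l}\nu_m^{-1}\Lambda\bar a_m\bar a_m^\top\Lambda\Big). \tag{8}$$

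Let $\rho_m=(1-\|V_m\|_{\rm op})/\nu_m\in[0,1]$, so that $\nu_m^{-1/2}\bar a_m$ has covariance at least $\rho_mI$. As a function of one such vector $z$, the log-determinant is a constant plus $\log(1+z^\top Qz)$ with $Q\succeq0$. Its mean increases with the covariance of $z$. We may therefore replace $\nu_m^{-1/2}\bar a_m$ by $\sqrt{\rho_m}z_m$ in (8). By concavity, we may then replace each $\rho_m$ by an independent Bernoulli variable with mean $\rho_m$. Thus (8) is at least $\mathbb E\varphi(n)$, where $n$ is the sum of these Bernoulli variables.

Using (5) when $n\ge d_l/2$, and $\varphi\ge0$ otherwise, we obtain

$$\varphi(d_l)-\mathbb E\varphi(n)\le\frac{4H}{d_l}\sum_{m\sim l}\mathbb E(1-\rho_m)+\frac{4\varphi(d_l)}{d_l}\Big(1+\sum_{m\sim l}\mathbb E(1-\rho_m)^2\Big). \tag{9}$$

Moreover,

$$1-\rho_m\le\|V_m\|_{\rm op}+\mathrm{tr}(SV_m)\le\Theta/\lambda_{\min}(W^{(m)}).$$

If $W^{(m)}$ has $j$ terms, (6) shows that the conditional mean of $(1-\rho_m)^i$ is at most $C\min\{1,\Theta/(j+1)\}^i$ for $i=1,2$. This bound is trivial for $j<16\Theta$. In a random order, $j$ is uniform on $\{0,\dots,d_m-1\}$. Since $d_m/\Theta\le\kappa ds_1$, averaging gives

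$$\mathbb E(1-\rho_m)\le C\delta,\qquad \mathbb E(1-\rho_m)^2\le C\Theta/d .$$

Finally, $\varphi(d_l)\le H\log(1+\kappa ds_1)$. Hence (9) is at most $CH\delta$, which proves (7). □

The logarithm in $\delta$ reflects a real effect. Consider a fully-observed $d\times d$ matrix of rank $H$, with $S=sI$ and $s\to\infty$. The known asymptotics of the Bayes [17] and VB [18] free energies then differ by $\frac12H^2\log s$, which is a quarter of $\delta K$ to leading order.

## 4 Posterior of the Estimated Matrix

A small divergence per parameter does not by itself imply good predictions. The trial distribution could sit on a wrong mode whose posterior mass is $e^{-o(K)}$. The next theorem excludes this, for any method of approximate inference.

Let $r_u$ and $p_u$ be the laws of $u\in\mathbb R^\Omega$ under $r$ and $p$. Let $\mathcal W$ be the quadratic Wasserstein distance.

**Theorem 2** *Let the data follow the model (1), on any pattern with $\delta\le1/128$. Let $r$ be any data-dependent distribution with $\mathbb E\,\mathrm{KL}(r\|p)\le\delta'K$, and suppose that $\varepsilon=(\kappa(\delta+\delta'))^{1/3}\le1$. Then*

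$$\mathbb E\,\mathcal W^2(r_u,p_u)\le C\varepsilon K,\qquad \Big|\,\mathbb E\big\|u-\langle u\rangle_p\big\|^2-K\Big|\le C\varepsilon K .$$

The second bound says that the total posterior variance is about $K$, so the first bound is a relative error. By Theorem 1, we may take $\delta'=C\delta$ for both global solutions.

The idea is to treat a draw from $r$ as if it were the true parameter. Together with $y$, it has a joint law close to $\mathcal P$. We show that, under every such law, one fixed estimator has the error predicted by linearizing the model. This identifies the conditional law of $u$ given $y$.

### 4.1 Admissible Laws

In Sections 4.1 and 4.2, assume $\delta\le1/64$. Fix $\Delta$ with $\delta\le2\Delta$ and $\kappa\Delta\le1$, and put $\varepsilon=(\kappa\Delta)^{1/3}$.

Call a law $\mathcal Q$ of $(A,B,y)$ *admissible* if $y$ has the same marginal as under $\mathcal P$ and $\mathrm{KL}(\mathcal Q\|\mathcal P)\le\Delta K$. The law $\mathcal P$ itself is admissible. Under $\mathcal Q$, we define $u$ by (1) and put $\xi=y-u$.

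Talagrand's transportation inequality [19], applied conditionally, and the chain rule for divergence give the following fact.

**(T)** *Suppose that, under $\mathcal P$, a vector $z$ is standard Gaussian given a variable $\omega$. Under an admissible $\mathcal Q$, on an extended probability space, there is a standard Gaussian $z^\circ$, independent of $\omega$, with $\mathbb E_{\mathcal Q}\|z-z^\circ\|^2\le2\Delta K$.*

This remains true when auxiliary independent randomness is added to both laws.

Let $A_l$ be the $d_l\times H$ matrix with rows $a_m$, $m\sim l$. Let $\Phi$ be the linear map $B\mapsto u$, which is block diagonal with blocks $A_l\Lambda$. Let $\Pi_R$ be the orthogonal projection of $\mathbb R^\Omega$ onto the range of $\Phi$. It depends only on $A$, and has rank $HL$ almost surely. Define $\Pi_C$ in the same way with rows and columns exchanged, and put $\Pi=\Pi_R+\Pi_C$.

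**Lemma 3** *Let $\mathcal Q$ be admissible. Then $\mathbb E_{\mathcal Q}\|\mathrm{diag}\,\Pi_R\|^2\le C\kappa\Delta K$. Moreover, there is a standard Gaussian $g_R\in\mathbb R^\Omega$, independent of $(A,y)$, with*

$$\mathbb E_{\mathcal Q}\|\Pi_R(\xi-g_R)\|^2\le C\kappa\Delta K .$$

*The same holds for $\Pi_C$, with a vector $g_C$ independent of $(B,y)$.*

**(Proof)** By (T), couple $A$ with a standard Gaussian matrix $A^\circ$. Put $e_l=\|A_l-A_l^\circ\|^2/d_l$, so that $\mathbb E\sum_le_l\le2\kappa\Delta K$. Call $l$ *regular* if all singular values of $A_l^\circ$ are at least $\sqrt{d_l}/2$. By (6), this fails with probability at most $32/d$.

Let $\Pi_l$ and $\Pi_l^\circ$ project onto the column spaces of $A_l$ and $A_l^\circ$. For regular $l$,

$$\|\Pi_l-\Pi_l^\circ\|^2=2\big\|(I-\Pi_l)(A_l^\circ-A_l)(A_l^\circ)^+\big\|^2\le8e_l,\qquad (\Pi_l^\circ)_{mm}\le4\|a_m^\circ\|^2/d_l ,$$

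where $+$ denotes the pseudo-inverse. Any other row contributes at most $H$ to $\|\mathrm{diag}\,\Pi_R\|^2$. Since $\mathbb E\|a_m^\circ\|^4\le3H^2$ and $H/d\le2\Delta$, the first claim follows.

Next, let $\Gamma=\Pi_R(I+\Phi\Phi^\top)^{-1}$. Then $0\preceq\Gamma\preceq\Pi_R$ and

$$\mathrm{tr}\,\Gamma\le\sum_l\sum_{i\le H}\big(1+s_H\sigma_i(A_l)^2\big)^{-1},$$

where $\sigma_i$ denotes a singular value. For regular $l$, Mirsky's inequality $\sum_i(\sigma_i(A_l)-\sigma_i(A_l^\circ))^2\le d_le_l$ shows that at most $16e_l$ singular values of $A_l$ lie below $\sqrt{d_l}/4$. Each of the others contributes at most $16/(ds_H)$. Therefore $\mathbb E_{\mathcal Q}\mathrm{tr}\,\Gamma\le C\kappa\Delta K$.

Under $\mathcal P$, given $(A,y)$, the vector $\Pi_R\xi$ has law $\mathcal N(\Gamma y,\Pi_R-\Gamma)$. Apply (T) to its whitened coordinates in the range of $\Pi_R$, and add independent Gaussian coordinates in the orthogonal complement. This gives a standard Gaussian $g_R$, independent of $(A,y)$, with

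$$\mathbb E_{\mathcal Q}\big\|\Pi_R\xi-\Gamma y-(\Pi_R-\Gamma)^{1/2}g_R\big\|^2\le2\Delta K .$$

Replacing $(\Pi_R-\Gamma)^{1/2}$ by $\Pi_R$ introduces a mean squared error of at most $\mathbb E_{\mathcal Q}\mathrm{tr}\,\Gamma$. Finally, $\Gamma y=\Gamma^{1/2}z$ with $z=(I+\Phi\Phi^\top)^{-1/2}y$, and $z$ is standard Gaussian given $A$ under $\mathcal P$. By (T), $\mathbb E_{\mathcal Q}\|\Gamma y\|^2\le2\mathbb E_{\mathcal Q}\mathrm{tr}\,\Gamma+4\Delta K$. □

### 4.2 An Estimator for All Admissible Laws

The next lemma is the main step. It splits the observation into two parts that are independent given the parameters, a device known as data fission [20].

**Lemma 4** *There is a function $\widehat u(y)$, not depending on $\mathcal Q$, such that $\mathbb E_{\mathcal Q}\|\widehat u-u\|^2\le(1+C\varepsilon)K$ for every admissible $\mathcal Q$.*

**(Proof)** *Step 1: an admissible law does not overfit.* We claim that

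$$N-\mathbb E_{\mathcal Q}\|\xi\|^2\le C\varepsilon K. \tag{10}$$

Put $\mathcal R=\mathbb E\,\mathrm{KL}(\mathcal Q(A,B|y)\|p_0)$. Averaging (2) over $y$ gives

$$0\le\mathrm{KL}(\mathcal Q\|\mathcal P)=\mathcal R-\mathcal I+\tfrac12\big(\mathbb E_{\mathcal Q}\|\xi\|^2-N\big).$$

By Lemma 2, it suffices to show that $\mathcal R\le J+C\varepsilon K$. The chain rule and the convexity of divergence give

$$\mathcal R\le\mathbb E_{\mathcal Q}\mathrm{KL}\big(\mathcal Q(B|A,y)\|p_0(B)\big)+\mathbb E_{\mathcal Q}\mathrm{KL}\big(\mathcal Q(A|B,y)\|p_0(A)\big).$$

Insert the Gaussian density $\mathcal P(B|A,y)$ into the first term. That term is then at most

$$\Delta K+\tfrac12\mathbb E_{\mathcal Q}\big[\log\det(I+\Phi^\top\Phi)+\|B\|^2-\|z\|^2\big],$$

where $z$ is $B$ centered and whitened with respect to $\mathcal P(B|A,y)$. By (T), both $\mathbb E_{\mathcal Q}\|B\|^2$ and $\mathbb E_{\mathcal Q}\|z\|^2$ are within $C\sqrt\Delta K$ of $HL$. Concavity of the log-determinant gives

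$$\log\det(I+\Phi^\top\Phi)\le\sum_l\log\det(I+d_lS)+q(A)-\mathbb E_{\mathcal P}q(A),$$

where $q(A)=\sum_l\mathrm{tr}(SD_lA_l^\top A_l)$. This quadratic form satisfies $0\le q(A)\le\kappa\|A\|^2$ and $\mathbb E_{\mathcal P}q\le HL$. By (T),

$$(\mathbb E_{\mathcal Q}q)^{1/2}\le(\mathbb E_{\mathcal P}q)^{1/2}+(2\kappa\Delta K)^{1/2}.$$

Treating the second term symmetrically yields $\mathcal R\le J+C\sqrt{\kappa\Delta}K$, which proves (10).

*Step 2: the Bayes risk.* Let $\mathcal I(\tau)$ and $\mathrm{mmse}(\tau)$ be the mutual information and the minimum mean squared error for $u$ when the noise variance is $1/\tau$. The function $\mathrm{mmse}$ is nonincreasing, and $\mathcal I'(\tau)=\mathrm{mmse}(\tau)/2$ [21].

Put $\eta=\Delta^{1/3}/2$. For $\tau\in[1/4,1]$, Lemma 2 applies with $\tau S$ in place of $S$, since $\delta$ grows by at most a factor of four. Hence

$$\tfrac12\eta(1-\eta)\,\mathrm{mmse}(1-\eta)\le\mathcal I(1-\eta)-\mathcal I\big((1-\eta)^2\big)\le\frac K2\log\frac1{1-\eta}+C\Delta K .$$

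It follows that $\mathrm{mmse}(1-\eta)\le(1+C\varepsilon)K$.

*Step 3: transfer to $\mathcal Q$.* With an independent standard Gaussian $g\in\mathbb R^\Omega$, define

$$y^+=y+\sqrt{\tfrac{\eta}{1-\eta}}\,g,\qquad y^-=y-\sqrt{\tfrac{1-\eta}{\eta}}\,g,\qquad m=\mathbb E_{\mathcal P}[u|y^+].$$

Under $\mathcal P$, the observation $y^+$ has noise variance $1/(1-\eta)$, and $z=\sqrt\eta\,(y^--u)$ is standard Gaussian given $(A,B,y^+)$. Consider the identity

$$\|y^--m\|^2=\|y^--u\|^2+\|u-m\|^2+2\eta^{-1/2}z^\top(u-m).$$

The left side is a function of $(y,g)$, so it has the same mean under $\mathcal P$ and $\mathcal Q$. Under either law, the first term on the right has mean $\mathbb E\|\xi\|^2+N(1-\eta)/\eta$. Thus the finite quantity $\mathcal D=\mathbb E_{\mathcal Q}\|u-m\|^2$ satisfies

$$\mathcal D=\mathrm{mmse}(1-\eta)+N-\mathbb E_{\mathcal Q}\|\xi\|^2-2\eta^{-1/2}\,\mathbb E_{\mathcal Q}\big[z^\top(u-m)\big].$$

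Apply (T) with $\omega=(A,B,y^+)$. Since $z^\circ$ is uncorrelated with $u-m$, the last expectation is at most $\sqrt{2\Delta K\mathcal D}$ in absolute value. Steps 1 and 2 now give

$$\mathcal D\le(1+C\varepsilon)K+C\varepsilon\sqrt{K\mathcal D},$$

and hence $\mathcal D\le(1+C\varepsilon)K$. Let $\widehat u(y)$ be the average of $m$ over $g$, and apply Jensen's inequality. □

**Lemma 5** *Let $\mathcal Q$ be admissible, and let $\widehat u(y)$ be any estimator satisfying the bound of Lemma 4 under $\mathcal Q$. Then*

$$\mathbb E_{\mathcal Q}\|\widehat u-u-\Pi\xi\|^2\le C\varepsilon K,\qquad \mathbb E_{\mathcal Q}\|\widehat u-u\|^2\ge(1-C\varepsilon)K .$$

**(Proof)** Since $\Pi_Ru=u$, we have $\widehat u-u=(\widehat u-\Pi_Ry)+\Pi_R\xi$. The first term is a function of $(A,y)$, so it is uncorrelated with $\Pi_Rg_R$. By Lemma 3 and the Cauchy-Schwarz inequality,

$$\mathbb E_{\mathcal Q}\big[(\widehat u-u)^\top\Pi_Rg_R\big]=\mathbb E_{\mathcal Q}\big[\xi^\top\Pi_Rg_R\big]\ge HL-C\varepsilon K .$$

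Replacing $g_R$ by $\xi$ on the left costs another $C\varepsilon K$. Adding the corresponding bound for columns gives

$$\mathbb E_{\mathcal Q}\big[(\widehat u-u)^\top\Pi\xi\big]\ge(1-C\varepsilon)K. \tag{11}$$

Two observations in the same row and the same column coincide. Therefore

$$\mathrm{tr}\,\Pi^2=K+2\sum_{e\in\Omega}(\Pi_R)_{ee}(\Pi_C)_{ee},$$

whose mean is at most $(1+C\kappa\Delta)K$ by Lemma 3. Apply (T) to $\xi$ given $(A,B)$. As $\|\Pi\|_{\rm op}\le2$, this gives

$$\mathbb E_{\mathcal Q}\|\Pi\xi\|^2\le(1+C\varepsilon)K. \tag{12}$$

The first claim follows by expanding the square. The second follows from (11), (12) and the Cauchy-Schwarz inequality. □

### 4.3 Proof of Theorem 2

Put $\Delta=\delta+\delta'$. Draw $y$ from the model and $(A,B)$ from $r$. The resulting law $\mathcal Q$ is admissible.

Under $\mathcal P$, the posterior mean has no larger error than $\widehat u$. Lemmas 4 and 5 therefore give the second assertion of the theorem.

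We next show that the projections are nearly determined by $y$. Let $g$ be an independent standard Gaussian. The law of $(A,B,(y+g)/\sqrt2)$ is admissible for the model with $S/2$, which has the same projections and at most twice the value of $\delta$. By Lemmas 4 and 5, there is a function $\widehat u_2(y+g)$ with

$$\mathbb E\|\widehat u_2-u-\Pi(\xi+g)\|^2\le C\varepsilon K$$

under both $\mathcal P$ and $\mathcal Q$. Subtracting the approximation for $\widehat u$, we get, under both laws,

$$\mathbb E\|\widehat u_2(y+g)-\widehat u(y)-\Pi g\|^2\le C\varepsilon K .$$

Given $y$, draw one parameter from $r$ and one from $p$, independently of each other and of $g$. Let $\Pi$ and $\Pi'$ be the corresponding matrices. Both $\Pi g$ and $\Pi'g$ are close to the same function of $(y,g)$, so

$$\mathbb E\|\Pi-\Pi'\|^2=\mathbb E\|(\Pi-\Pi')g\|^2\le C\varepsilon K .$$

The off-diagonal entries of $\Pi_R$ are the entries of $\Pi$ indexed by two distinct observations in one row, and are zero otherwise. The diagonal entries are controlled by Lemma 3. Hence $\mathbb E\|\Pi_R-\Pi_R'\|^2\le C\varepsilon K$. Put $P_R=\mathbb E_{\mathcal P}[\Pi_R|y]$ and $P_C=\mathbb E_{\mathcal P}[\Pi_C|y]$. Jensen's inequality gives $\mathbb E_{\mathcal Q}\|\Pi_R-P_R\|^2\le C\varepsilon K$, and likewise for columns. With Lemma 3, we obtain

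$$\mathbb E_{\mathcal Q}\|\Pi_R\xi-P_Rg_R\|^2+\mathbb E_{\mathcal Q}\|\Pi_C\xi-P_Cg_C\|^2\le C\varepsilon K. \tag{13}$$

Finally, let $T=\Pi_Ry-\widehat u$, which is a function of $(A,y)$. We have

$$u-\widehat u=T-\Pi_R\xi,\qquad T+\Pi_C\xi=u-\widehat u+\Pi\xi .$$

By (13) and Lemma 5, $u-\widehat u$ is close to $T-P_Rg_R$, and $T$ is close to $-P_Cg_C$. Both mean squared errors are at most $C\varepsilon K$. Given $y$, the vector $g_R$ is standard Gaussian and independent of $T$, and $g_C$ is standard Gaussian. Convolution does not increase $\mathcal W$, so

$$\mathbb E\,\mathcal W^2\Big(r_u,\ \mathcal N\big(\widehat u,\,P_R^2+P_C^2\big)\Big)\le C\varepsilon K .$$

This Gaussian does not depend on $r$. The same bound holds for $r=p$, and the triangle inequality completes the proof. □

### 4.4 Risk and Credible Intervals

The squared Wasserstein distance dominates the squared distance between means, and also that between the vectors of standard deviations. Since the posterior mean is an orthogonal projection in $L^2$, Theorems 1 and 2 give the following corollary.

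**Corollary 1** *Under the model (1), suppose that $\kappa\delta$ is below a sufficiently small universal constant. Let $r$ be $r^{\rm VB}$ or $r^{\rm sVB}$. Then*

$$\mathbb E\sum_{(l,m)\in\Omega}\Big[\big(\langle u_{lm}\rangle_r-\langle u_{lm}\rangle_p\big)^2+\big(\mathrm{sd}_r(u_{lm})-\mathrm{sd}_p(u_{lm})\big)^2\Big]\le C(\kappa\delta)^{1/3}K .$$

*In the original units, the squared risks of the VB and Bayes estimators, summed over $\Omega$, both equal*

$$\big(1+O((\kappa\delta)^{1/3})\big)\,\sigma^2H(L+M).$$

To treat missing entries, define $u_{lm}=b_l^\top\Lambda a_m$ for all $(l,m)$. Suppose that each entry is observed with probability $\pi_{lm}$, independently of all other variables. Let $e$ be an independent test entry, drawn with probability proportional to $\pi_{lm}$. The individual probabilities are arbitrary, and may be zero.

**Corollary 2** *Consider a sequence of models (1) in which all row and column sums of $(\pi_{lm})$ lie in $[d,\kappa d]$. Assume that $\kappa$ is bounded, $\delta\to0$, and $d/\log(L+M)\to\infty$. Let $r$ be $r^{\rm VB}$ or $r^{\rm sVB}$. Then*

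$$\mathbb E\sup_{x\in\mathbb R}\big|r(u_e\le x)-p(u_e\le x)\big|\to0 .$$

*Consequently, an interval with $r$-probability $1-\alpha$ contains the true $u_e$ with probability tending to $1-\alpha$.*

If all $\pi_{lm}\le1/2$, the test entry is missing with probability at least $1/2$. The conclusion then also holds conditionally on its being missing.

**(Proof)** By the Chernoff bound, all degrees lie in $[d/2,2\kappa d]$ with probability tending to one. On this event, Theorems 1 and 2 apply with a deterministic $\varepsilon\to0$. Given the data, we can therefore couple a draw from $r$ with a draw from $p$ so that the difference $Z$ of their $L\times M$ matrices $(u_{lm})$ satisfies $\mathbb E\sum_\Omega Z_{lm}^2\le C\varepsilon K$.

Put $t=\varepsilon^{1/3}\sqrt{H/d}$ and $N_0=\sum\pi_{lm}\ge d(L+M)/2$. By Markov's inequality, the expected number of observed entries with $|Z_{lm}|>t$ is $o(N_0)$.

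We transfer this to the test entry by the counting argument of [22]. Since $Z$ has rank at most $2H$, the quantities $Z_{lm}\pm t$ on $\Omega$ are $2N$ quadratic polynomials in $2K$ variables. By Warren's bound [23], they have at most $(16e(1+N/K))^{2K}$ sign patterns. Symmetrization and the sub-Gaussian maximal inequality give

$$\mathbb E\sup_{\mathrm{rank}Z\le2H}\sum_{l,m}\big(\pi_{lm}-1_{(l,m)\in\Omega}\big)1_{|Z_{lm}|>t}\le C\,\mathbb E\sqrt{NK\log\big(16e(1+N/K)\big)} .$$

The right side is at most $CK^{1/4}(N_0+K)^{3/4}=o(N_0)$, because $K/N_0\le2H/d\to0$. Hence $\Pr(|Z_e|>t)\to0$.

It remains to check that $p$ gives little mass to intervals of length $t$. Given $A$ and the data, $u_{lm}$ is Gaussian under $p$, with variance

$$a_m^\top(S^{-1}+A_l^\top A_l)^{-1}a_m\ge\frac{\|a_m\|^2}{1/s_H+\|A_l\|_{\rm op}^2}.$$

Averaged over the data, a posterior draw of $A$ has the prior law. Thus $\|a_m\|^2/H$ is bounded away from zero in probability, and the denominator is $O(d)$ in probability. So $t$ divided by the conditional standard deviation tends to zero in probability. The largest $p$-mass of an interval of length $t$ therefore tends to zero in mean.

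The supremum in the statement is at most this mass plus the conditional probability that $|Z_e|>t$. This proves the first claim. The second follows because $p$ is the conditional law of the truth given the data. □

## 5 Failure for Weak Signals

The condition $\delta\to0$ requires the signal-to-noise ratio per row, $ds_H$, to diverge. We now show that VB is not asymptotically exact on any pattern when these ratios are of order one.

**Theorem 3** *Fix $H$, $\kappa$ and $0<c_1\le c_2$. There are $c>0$ and $d_0$ such that, under the model (1), on every pattern with $d\ge d_0$ and $c_1\le ds_h\le c_2$ for all $h$,*

$$\mathbb E\,\mathrm{KL}(r^{\rm sVB}\|p)\ge\mathbb E\,\mathrm{KL}(r^{\rm VB}\|p)\ge cK .$$

**(Proof)** Write $r=r^{\rm VB}$. We may assume that $\mathbb E\,\mathrm{KL}(r\|p)\le K$. Talagrand's inequality then gives $\mathbb E\sum_v\langle\|x_v\|^2\rangle_r\le CK$. Also,

$$\sum_v\mathrm{tr}\,G_v\le K+\kappa c_2\sum_v\|x_v\|^2 .$$

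Call $v$ *typical* if $\langle\|x_v\|^2+\mathrm{tr}\,G_v\rangle_r\le R$. By Markov's inequality, we can choose a constant $R$ so that, in expectation, at most $N/10$ edges have an atypical endpoint.

Call an edge *good* if both endpoints are typical and $|y_{lm}|\ge1/2$. The last event has probability greater than $0.6$, so the expected number of good edges is at least $N/2$. Let $n_l$ be their number in row $l$.

Under $p$, given $A$, the vector $b_l$ is Gaussian with precision $G_l$ and mean $G_l^{-1}\Lambda\sum_{m\sim l}a_my_{lm}$. Under $r$, it is independent of $A$ and has mean $\widehat b_l$. The chain rule and the formula for Gaussian divergence give

$$\mathrm{KL}(r\|p)\ge\frac12\sum_l\big\langle f_l^\top G_l^{-1}f_l\big\rangle_r,\qquad f_l=\sum_{m\sim l}\Lambda a_m\big(y_{lm}-a_m^\top\Lambda\widehat b_l\big)-\widehat b_l .$$

The mean derivative of $f_l$ with respect to $a_m$ is

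$$\Lambda\big[(y_{lm}-\widehat a_m^\top\Lambda\widehat b_l)I-\widehat a_m\widehat b_l^\top\Lambda\big].$$

On a good edge, the smallest singular value of the bracket is at least $1/2-2R\sqrt{c_2/d}$, which exceeds $1/4$ for large $d$. By (3), we also have $\Sigma_m\succeq I/R$. Projecting $f_l$ onto linear functions of the independent Gaussian vectors $a_m$ gives

$$\langle\|f_l\|^2\rangle_r\ge n_ls_H/(16R).$$

The vector $f_l$ is a Gaussian polynomial of degree two, so hypercontractivity [24] gives $\langle\|f_l\|\rangle_r^2\ge\langle\|f_l\|^2\rangle_r/81$. If $n_l>0$, then $l$ is typical, and the Cauchy-Schwarz inequality yields

$$\big\langle f_l^\top G_l^{-1}f_l\big\rangle_r\ge\frac{\langle\|f_l\|\rangle_r^2}{\langle\mathrm{tr}\,G_l\rangle_r}\ge\frac{n_ls_H}{1296R^2}.$$

Sum over $l$, take expectations, and use $Ns_H\ge c_1(L+M)/2$. □

## 6 Conclusion and Discussion

We have compared VBMF with the posterior it is meant to approximate. For data from the model, on every pattern with $\kappa\delta\to0$, neither matrix-wise nor column-wise independence has a first-order effect on the posterior of the fitted entries. Under the sampling assumptions of Corollary 2, the error bars for missing entries are also correct on average. In the fully-observed case, these guarantees apply to the analytic solution of [1], which costs one singular value decomposition.

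The distances in our results are normalized by the number of parameters. They do not assert closeness in total variation, since the Bayes posterior has symmetries that a VB solution with nonzero means breaks.

Our analysis assumed that the rank and hyperparameters are known, and that the factors are drawn from the prior independently of the pattern. The last assumption matters for simpleVB, because it makes each matrix $G_v$ nearly diagonal. Empirical VB, misspecified priors, and patterns that depend on the factors are not covered.

Finally, Theorem 2 applies to any solution whose expected free energy exceeds the minimum by $o(K/\kappa)$, provided that $\kappa\delta\to0$. Low-rank approximation with missing entries is NP-hard in the worst case [25]. Whether such a solution can be found in polynomial time, on every pattern and for data drawn from the model, is an open problem.
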